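# Many Notches, One Budget Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which budget sets reveal the distribution of elasticities when everyone faces the same schedule and only income is observed. We first consider the frictionless iso-elastic model with a continuous joint density of ability and elasticity. A schedule identifies that density if and only if the types who are indifferent between two incomes are dense. The condition fails whenever income has a mass point, and it holds for a topologically generic bounded continuous log net-of-tax rate. We then solve the design problem for densities of Hölder smoothness $\beta\ge1$, with $L^2$ loss on a compact rectangle of types whose log incomes must stay in a fixed range. With $n$ observations, the best piecewise-linear schedule with $J$ thresholds has minimax error of order $J^{-\beta}+n^{-\beta/(2\beta+4)}$. No randomized or sequential experiment improves on the second term. Experiments confined to convex budget sets cannot beat $(\log n)^{-\beta}$. The optimal rate is attained by adding small notches to a linear tax. As $J$ grows, the same schedule recovers the distribution of compensated elasticities by income, below a chosen cap, for general smooth preferences with income effects.

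## 1 Introduction

Tax policy depends on how strongly people respond to incentives, and on how much that response differs across people. The mean elasticity at each income enters optimal tax formulas (Saez, 2001). Its dispersion at a given income enters the second-order conditions (Sturm and Sztutman, 2021). Often the only data are one cross-section of incomes, chosen under a schedule that applies to everyone. Bunching methods are attractive because they use precisely such data (Saez, 2010; Chetty et al., 2011; Kleven and Waseem, 2013).

Blomquist et al. (2021) and Bertanha, McCallum, and Seegert (2023), henceforth BMS, establish what these data reveal when all agents share one elasticity. A convex kink does not identify it unless the distribution of ability is restricted. A notch does, through the gap it leaves in the income distribution. When elasticities differ, however, the edge of the gap reflects only the least elastic agents. The usual remedy is variation in budget sets across people or over time. Two questions remain. Which budget sets, if any, identify the distribution of preferences on their own? And how much is lost by not having variation?

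This paper makes three contributions.

The first answers the identification question for every schedule, convex or not. Preferences are iso-elastic, agents optimize exactly, and ability and elasticity have a continuous joint density. That density is identified on an open set of types if and only if the types with two optimal incomes are dense in the set (Theorem 1). A schedule that produces a mass point therefore never identifies the whole density. A schedule whose log net-of-tax rate is bounded, continuous, and of unbounded variation on every interval always does. In that case, the distribution of one scalar determines a function of two variables.

The second contribution is the optimal design. Suppose the density has Hölder smoothness $\beta\ge1$. We measure error in $L^2$ on a compact rectangle of types, and we allow any schedule that keeps the log incomes of those types in a fixed range. Theorem 2 gives the following minimax errors.

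| Design | Minimax error | Lipschitz case ($\beta=1$) |
|---|---|---|
| Best common piecewise-linear schedule with $J$ thresholds | order $J^{-\beta}+n^{-\beta/(2\beta+4)}$ | $J^{-1}+n^{-1/6}$ |
| Best randomized, sequential experiment | order $n^{-\beta/(2\beta+4)}$ | $n^{-1/6}$ |
| Best such experiment with convex budget sets | at least order $(\log n)^{-\beta}$ | at least $1/\log n$ |

One schedule with about $n^{1/(2\beta+4)}$ notches thus attains the best rate of any experiment. It does so while changing nobody's tax liability at a given income by more than $O(1/J)$. Kinks cannot deliver a polynomial rate, however they are placed or randomized.

The third contribution drops the iso-elastic form. For smooth preferences with income effects and unrestricted dimension of heterogeneity, the same schedule recovers the distribution of compensated elasticities by income as $J\to\infty$, below a cap chosen by the designer (Theorem 3). The only distributional assumption is that income under the linear tax has a density.

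These results concern what a budget set can reveal. We do not claim that an existing tax code has the required form. Optimization is exact throughout, except in Corollary 2, which allows additive friction errors with a known distribution.

Earlier work on a single budget set studies a common elasticity or an average response. BMS bound a common elasticity under a Lipschitz condition, and Goff (2026) bounds an average among bunchers under shape restrictions. Pollinger (2023) and Song (2025) obtain point identification from analyticity. Huang (2026) is closest on design: he derives minimax rates for a common elasticity at one shrinking kink, together with the kink size that balances them. Centorrino, Fève, and Florens (2026) identify preferences from several price schedules. The idea that the density above a notch reflects the share of agents with low elasticities is due to Kleven and Waseem (2013), and our estimator builds on it.

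With randomized linear budgets, our model is a regression with random coefficients. Polynomial rates for that model under finite smoothness use heavy-tailed regressors (Hoderlein, Klemelä, and Mammen, 2010). Limited variation gives logarithmic rates (Hohmann and Holzmann, 2016; Gaillac and Gautier, 2022). The last row of the table extends that known obstacle to all convex budget sets and to sequential designs. To our knowledge, the first two rows and Theorems 1 and 3 are new. The geometry behind Theorem 1 is borrowed from characteristics and shocks in conservation laws (Dafermos, 1977), where rough initial data are known to produce dense shocks (She, Aurell, and Frisch, 1992; Sinai, 1992).

Section 2 describes choices under an arbitrary schedule, and Section 3 characterizes identification. Section 4 gives the design and its optimality. Section 5 illustrates magnitudes, and Section 6 concludes. All proofs are in the Appendix.

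## 2 Utility Maximization Subject to Arbitrary Constraints

### 2.1 Model Setup

We use the quasi-linear utility of BMS, but let the elasticity vary across agents. A type is $\theta=(a,\varepsilon)\in\Theta=\mathbb R\times(0,\infty)$, where $a$ is log ability. The agent chooses log income $y$ to maximize

$$
c(y)-v(y;\theta),\qquad v(y;\theta)=\frac{\varepsilon}{1+\varepsilon}\exp\Big\{y+\frac{y-a}{\varepsilon}\Big\},\tag{1}
$$

where $c(y)$ is consumption. Let $S(\theta)$ be the set of maximizers. Under a linear tax with log net-of-tax rate $s$, the solution is $y=a+\varepsilon s$.

A *schedule* is an upper semicontinuous function $c:\mathbb R\to[-\infty,\infty)$, finite somewhere, for which $S$ is nonempty and locally bounded on $\Theta$. The graph of $S$ is then closed, so $S$ is upper hemicontinuous.

The budget set is *convex* if $c$ is concave in the income level $e^y$. The schedule is *piecewise linear with $J$ thresholds* if it is affine in $e^y$, with positive slope, on each of the $J+1$ open intervals that the thresholds delimit. This covers any combination of kinks and notches.

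A type is *indifferent* if $S(\theta)$ has more than one element. Set $y(\theta)=\min S(\theta)$. When types have density $f$, the researcher observes the law $P_f^c$ of $y(\theta)$. Let $\mathcal F$ be the class of probability densities on $\Theta$ that extend continuously to its closure. Ability and elasticity may be dependent in any way.

### 2.2 Model Solution

Problem (1) has no closed form in general, but its solution has a simple geometry. Draw ability on the horizontal axis and the elasticity on the vertical axis. The types $(y-ts,t)$, $t>0$, form a ray starting at $(y,0)$. They all have the same marginal cost of earning at $y$.

**Lemma 1.** *Let $c$ be any schedule.*

*(a) If $a<a'$, $y\in S(a,\varepsilon)$, and $y'\in S(a',\varepsilon)$, then $y\le y'$.*

*(b) If $y\in S(y-\varepsilon s,\varepsilon)$, then $S(y-ts,t)=\{y\}$ for all $0<t<\varepsilon$.*

*(c) Suppose $y_1<y_2$ both belong to $S(\theta_0)$. Let $D$ be the open triangle with vertices $(y_1,0)$, $(y_2,0)$, and $\theta_0$. Then $S(\theta)\subset[y_1,y_2]$ for $\theta\in D$, and $S(\theta)\cap(y_1,y_2)=\emptyset$ for $\theta\notin D\cup\{\theta_0\}$.*

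By (a), each horizontal line contains at most countably many indifferent types. They form a null set, so the tie-breaking rule is immaterial. By (c),

$$
P_f^c\big((y_1,y_2)\big)\le\int_D f\le P_f^c\big([y_1,y_2]\big).\tag{2}
$$

An indifferent type therefore reveals the mass of a triangle of types, provided its two incomes are not mass points.

## 3 Identification

### 3.1 Identification from Indifference

BMS identify one elasticity from one indifference condition. The next theorem shows that a dense set of such conditions is exactly what a whole density requires. The set of indifferent types depends only on $c$, so the condition can be checked without data.

**Theorem 1.** *Let $c$ be any schedule, and let $\Omega\subset\Theta$ be open and nonempty.*

*(i) Suppose the indifferent types are dense in $\Omega$. If $f,\tilde f\in\mathcal F$ and $P_f^c=P_{\tilde f}^c$, then $f=\tilde f$ on $\Omega$.*

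*(ii) Suppose they are not dense in $\Omega$. For every $f\in\mathcal F$ that is positive on $\Omega$, there is $\tilde f\in\mathcal F$ with $P_{\tilde f}^c=P_f^c$ that differs from $f$ somewhere in $\Omega$.*

For intuition, take a type with a unique optimum. Nearby indifferent types generate thin triangles, which collapse onto the ray through that type. By (2), the data reveal

$$
\int_0^\varepsilon(\varepsilon-t)\,f(y-ts,t)\,dt,
$$

and two derivatives in $\varepsilon$ give $f$. In a region with no indifferent types, mass can be moved along rays without changing the income distribution.

### 3.2 Which Schedules Satisfy the Condition

**Corollary 1.** *(a) Let $c(y)=I_0+\int_{-\infty}^y e^{u+s(u)}du$, where the log net-of-tax rate $s$ is bounded, continuous, and of unbounded variation on every interval. Then $P_f^c$ determines $f\in\mathcal F$ on all of $\Theta$. Such functions $s$ are residual, and hence dense, among bounded continuous functions under the supremum norm.*

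*(b) If $f\in\mathcal F$ is positive and $P_f^c$ has a mass point, then $f$ is not identified on $\Theta$.*

*(c) If the budget set is convex, or piecewise linear with finitely many thresholds, then a positive $f\in\mathcal F$ is not identified on any nonempty open set.*

The schedules in part (a) cannot be legislated, and part (c) rules out exact identification with finitely many brackets. The practical question is how close a finite schedule can come.

## 4 Solutions

### 4.1 A Staircase of Notches

Start from a linear schedule $c_0(y)=I_0+e^{s_0+y}$, under which an agent earns $x=a+\varepsilon s_0$. Choose a range $[\underline k,\overline k]$ of log incomes and an elasticity cap $\bar\varepsilon$. Put $\eta=(\overline k-\underline k)/J$, $k_j=\underline k+j\eta$, and $\delta=\eta^2/(2\bar\varepsilon)$. The *staircase* is

$$
c_J=c_0-T_J,\qquad T_J(y)=\delta\sum_{j=0}^{J-1}e^{s_0+k_j}\,\mathbb I\{y>k_j\}.\tag{3}
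$$

Each notch is of order $J^{-2}$, so the added tax is $O(1/J)$ at every income.

Consider an agent with $x=k_j+z$ and $0<z<\eta$. Reducing income to $k_j$ saves $e^{s_0+k_j}\delta$ in notch taxes. It costs $e^{s_0+k_j}G(z,\varepsilon)$ in forgone surplus, where

$$
G(z,\varepsilon)=\int_0^z e^u\big(1-e^{(u-z)/\varepsilon}\big)du=\frac{e^z+\varepsilon e^{-z/\varepsilon}}{1+\varepsilon}-1 .
$$

This function is strictly increasing in $z$, from zero to infinity, and strictly decreasing in $\varepsilon$. Define $\zeta(t)$ by $G(\eta\zeta(t),t)=\delta$. For large $J$, $\zeta(t)$ is close to $\sqrt{t/\bar\varepsilon}$. Whenever $\zeta(t)<1$, the observed density $p$ of log income satisfies

$$
p\big(k_j+\eta\zeta(t)\big)=A\big(k_j+\eta\zeta(t),\,t\big),\qquad A(x,t)=\int_0^t f(x-\varepsilon s_0,\varepsilon)\,d\varepsilon .\tag{4}
$$

One observed number thus carries two coordinates. The bracket $j$ locates income under the linear tax. The position inside the bracket indexes an upper limit $t$ on the elasticity.

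To estimate $f$ at $(a,\varepsilon)$, we interpolate across brackets and differentiate within them. Let $x=a+\varepsilon s_0\in[k_j,k_{j+1})$ and $m=\lceil\beta\rceil$, where $\beta$ is the smoothness of $f$. For $r=0,\dots,m-1$, put $x_r(t)=k_{j+r}+\eta\zeta(t)$. Let $\lambda_r(t)$ be the Lagrange weights for interpolating at $x$ from these $m$ nodes.

Take a smooth kernel $K$, compactly supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,m-1$. Define

$$
\kappa\big(x_r(t)\big)=-\frac{\lambda_r(t)}{\eta^3\zeta'(t)}\,K'\Big(\frac{t-\varepsilon}{\eta}\Big)\quad\text{for }|t-\varepsilon|<\eta,
\qquad
\hat f(a,\varepsilon)=\frac1n\sum_{i=1}^n\kappa(y_i),\tag{5}
$$

with $\kappa=0$ elsewhere. The estimator is a sample mean. It needs no counterfactual density and gives zero weight to bunchers.

### 4.2 Comparison with Experiments

Fix $\beta\ge1$, $M>0$, and a compact rectangle $R\subset\Theta$ with nonempty interior. Let $\mathcal F(\beta,M)$ contain the densities on $\Theta$ whose derivatives of orders $0,\dots,m-1$ are bounded by $M$, and whose derivatives of order $m-1$ are Hölder with exponent $\beta-m+1$ and constant $M$. The case $\beta=1$ is a bivariate version of the Lipschitz class in BMS.

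Fix $L>\max_R|a+\varepsilon s_0|$. Let $\mathcal C$ be the class of schedules with $S(\theta)\subset[-L,L]$ for all $\theta\in R$. This prevents a designer from driving the incomes of interest toward zero or infinity. In particular, it excludes the heavy-tailed variation in slopes used by Hoderlein, Klemelä, and Mammen (2010).

In an *experiment*, $n$ agents are drawn independently from $f$. Agent $i$ faces a schedule $c_i\in\mathcal C$, which may depend measurably on earlier incomes and on an independent randomization device. The estimator may use all incomes and the device. The risk of an experiment and estimator is

$$
\sup_{f\in\mathcal F(\beta,M)}\Big(\mathbb E_f\int_R(\hat f-f)^2\Big)^{1/2}.
$$

We take the infimum of this risk over estimators and over three classes of experiments:

- $\mathcal R_{n,J}$: all agents face one nonrandom piecewise-linear schedule with at most $J$ thresholds.
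- $\mathcal R_n^{\rm all}$: any experiment is allowed.
- $\mathcal R_n^{\rm convex}$: any experiment is allowed, provided every budget set is convex.

**Theorem 2.** *For all $n\ge2$ and $J\ge1$, with constants depending only on $(\beta,M,R,L,s_0)$:*

*(i) $\mathcal R_{n,J}\asymp J^{-\beta}+n^{-\beta/(2\beta+4)}$.*

*(ii) $\mathcal R_n^{\rm all}\asymp n^{-\beta/(2\beta+4)}$.*

*(iii) $\mathcal R_n^{\rm convex}\gtrsim(\log n)^{-\beta}$.*

The upper bounds come from (3) and (5). Choose $(\underline k,\overline k)$ to contain $a+\varepsilon s_0$ for every type in $R$, and choose $\bar\varepsilon>\max_R\varepsilon$. For large $J$, the estimator has bias $O(J^{-\beta})$ and standard deviation $O(J^2/\sqrt n)$, uniformly on $R$.

The lower bounds explain the difference between notches and kinks. Under any schedule, the data reveal at most integrals of $f$ along segments of rays. Consider a perturbation of $f$ that oscillates rapidly in the elasticity. It cancels along each segment, except near the endpoint. Under a convex budget set the rays never end, so almost nothing remains. Notches create endpoints. Each ray has at most one, which limits the information in any design, and the staircase spreads them evenly enough to reach that limit.

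### 4.3 Friction Errors

The gap between polynomial and logarithmic rates survives additive errors of known, ordinary smooth distribution, such as Laplace errors.

**Corollary 2.** *Suppose the researcher observes $y_i+e_i$. The errors are i.i.d. and independent of types and of the randomization device. They have a known bounded density, whose characteristic function satisfies $|\varphi(\xi)|\gtrsim(1+|\xi|)^{-\gamma}$ for some $\gamma>0$. Then one staircase attains risk $O\big(n^{-\beta/(2\beta+4+4\gamma)}\big)$, while Theorem 2(iii) continues to hold.*

We do not claim that this exponent is optimal.

### 4.4 General Preferences

The staircase moves each agent only slightly, so in the limit it depends only on local features of preferences. Let $W(y,T)$ be an agent's utility from log income $y$ and consumption $c_0(y)-T$. The function $W$ varies across agents, and all quantities below are taken to be measurable.

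**Assumption 1.** *(i) For each agent, $W$ is nonincreasing in $T$. There is a point $x$ such that $W(x,0)$ exceeds the supremum of $W(\cdot,0)$ outside any neighborhood of $x$. (ii) Near $(x,0)$, $W$ is twice continuously differentiable, with $W_T<0$ and $W_{yy}<0$. (iii) Across agents, $x$ has a density.*

Rotating the budget line around the chosen bundle shows that the compensated elasticity is $\varepsilon=e^{s_0+x}W_T(x,0)/W_{yy}(x,0)$. Let $y_J$ be the agent's choice under $c_J$. Let $z_J\in[0,1)$ be the position within the bracket, that is, the fractional part of $(y_J-\underline k)/\eta$.

**Theorem 3.** *Suppose Assumption 1 holds. Let $I\subset(\underline k,\overline k)$ be an interval with $\mathbb P(x\in I)>0$. As $J\to\infty$, the law of $z_J$ given $y_J\in I$ converges weakly. The limit has density*

$$
z\mapsto\mathbb P(\varepsilon<\bar\varepsilon z^2\mid x\in I)
$$

*on $(0,1)$, and its remaining mass is at zero. In particular,*

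$$
\mathbb E\big[\min\{\varepsilon,\bar\varepsilon\}\mid x\in I\big]=\bar\varepsilon\lim_{J\to\infty}\big(1-2\,\mathbb E[z_J\mid y_J\in I]\big).
$$

In the limit, the histogram of positions within brackets is the distribution function of the compensated elasticity, on a square-root scale. The elasticity need not have a density, so a common elasticity is covered too.

Variation across convex budget sets cannot replace this argument. Under regularity conditions, a population with general preferences is observationally equivalent on such sets to one with scalar heterogeneity (Blomquist et al., 2015; Hausman and Newey, 2016). In the latter population, all agents with the same income have the same elasticity.

## 5 Numerical Illustration

Take iso-elastic preferences, a linear tax of 30 percent, and $\bar\varepsilon=1$. Spread $J=20$ brackets between 20,000 and 200,000 dollars. One bracket runs from about 50,240 to 56,370 dollars, and entering it costs 233 dollars. Averaged over the bracket, this adds 3.8 percentage points to the marginal rate.

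Agents who would earn 52,200 dollars under the linear tax keep that income if their elasticity is below about 0.1. The cutoff is about 0.25 at 53,300 dollars and about 0.5 at 54,560 dollars. The rise of the density across the bracket therefore traces out the distribution of elasticities.

The stakes for each taxpayer are modest, and they fall with $J^{-2}$. Small incentives may be ignored when adjustment is costly (Chetty, 2012). In practice this favors a moderate $J$, and Theorem 2(i) gives the order of the resulting error in the frictionless model.

## 6 Conclusion

In the frictionless iso-elastic model, one budget set identifies a continuous joint density of ability and elasticity exactly when indifferent types are dense. Under Hölder smoothness and a bound on log incomes, a common staircase of notches estimates that density at the best rate available to any experiment. Convex budget sets cannot reach a polynomial rate, even with randomization.

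Optimal design under adjustment costs of unknown size, and under participation responses, remains open.

## A Appendix

### A.1 Geometry of Choices - Proof of Lemma 1

The marginal cost is $v_y(u;\theta)=\exp\{u+(u-a)/\varepsilon\}$. If $y\in S(\theta)$ and $y'\in S(\theta')$, adding the two optimality inequalities gives

$$
\int_y^{y'}\big[v_y(u;\theta)-v_y(u;\theta')\big]du\ge0.
$$

**(a)** The integrand is positive, so $y\le y'$.

**(b)** Take $\theta=(y-\varepsilon s,\varepsilon)$ and $\theta'=(y-ts,t)$. The integrand is $e^{u+s}\big(e^{(u-y)/\varepsilon}-e^{(u-y)/t}\big)$, which has the sign of $y-u$. The integral is negative unless $y'=y$. Since $S(\theta')$ is nonempty, it equals $\{y\}$.

**(c)** Write $\theta_0=(a_0,\varepsilon_0)$. By (b), the types on the two sides of $D$ below the apex choose only $y_1$ and only $y_2$, respectively. Part (a) then gives both claims at heights below $\varepsilon_0$. It also gives the second claim at height $\varepsilon_0$.

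Suppose a type above height $\varepsilon_0$ had an optimum $y\in(y_1,y_2)$. By (b), some type at height $\varepsilon_0$ would have $S=\{y\}$. That type is not $\theta_0$, which contradicts the second claim at height $\varepsilon_0$. $\square$

### A.2 Identification - Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1(i).**

*Step 1: each income $y$ is optimal for at most one indifferent type in $\Omega$.* Suppose it is optimal for two, $\theta=(y-\varepsilon s,\varepsilon)$ and $\theta'=(y-\varepsilon's',\varepsilon')$, with $\varepsilon\le\varepsilon'$. If $s=s'$, then $\varepsilon<\varepsilon'$, and Lemma 1(b) says that $\theta$ is not indifferent.

If $s\ne s'$, consider the types at heights $t<\varepsilon$ with ability strictly between $y-ts$ and $y-ts'$. By Lemma 1(a) and (b), they all have $S=\{y\}$. They form an open set with $\theta$ in its closure, so this set meets $\Omega$. That contradicts density.

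*Step 2: every nonempty open $\Omega'\subset\Omega$ contains uncountably many indifferent types.* Take an indifferent $(a_0,\varepsilon_0)\in\Omega'$ with optima $y_1<y_2$. Choose $\rho>0$ with $[a_0-\rho,a_0+\rho]\times[\varepsilon_0,\varepsilon_0+\rho]\subset\Omega'$. For $\varepsilon>\varepsilon_0$, define

$$
I_1=\{a:S(a,\varepsilon)\cap(-\infty,y_1]\neq\emptyset\},\qquad I_2=\{a:S(a,\varepsilon)\cap[y_2,\infty)\neq\emptyset\}.
$$

These sets are closed, and they cover $\mathbb R$ by Lemma 1(c). By Lemma 1(a) and upper hemicontinuity, $a_0-\rho\notin I_2$ and $a_0+\rho\notin I_1$ when $\varepsilon$ is close to $\varepsilon_0$. Since $[a_0-\rho,a_0+\rho]$ is connected, it contains a point of $I_1\cap I_2$. Hence $\Omega'$ contains an indifferent type at every height slightly above $\varepsilon_0$.

*Step 3: triangles.* The law $P_f^c=P_{\tilde f}^c$ has at most countably many atoms. Call an indifferent type *regular* if none of its optima is an atom. By Steps 1 and 2, regular types are dense in $\Omega$. Put $g=f-\tilde f$. By (2), $\int_Dg=0$ for the triangle $D$ of any regular type.

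*Step 4: limit.* Let $\theta=(y-\varepsilon s,\varepsilon)\in\Omega$ have $S(\theta)=\{y\}$. Take regular types $(a_l,\varepsilon_l)\to\theta$, with optima $y_{1l}<y_{2l}$ and triangles $D_l$. Both optima tend to $y$ by upper hemicontinuity. The section of $D_l$ at height $t$ has length $(y_{2l}-y_{1l})(1-t/\varepsilon_l)$ and shrinks to the point $y-ts$. Since $g$ is continuous on the closure of $\Theta$,

$$
0=\lim_{l\to\infty}\frac{\varepsilon_l}{y_{2l}-y_{1l}}\int_{D_l}g=\int_0^\varepsilon(\varepsilon-t)\,g(y-ts,t)\,dt .
$$

By Lemma 1(b), the identity also holds for all slightly smaller $\varepsilon$, with the same $y$ and $s$. Differentiating twice and using continuity gives $g(\theta)=0$. Types with a unique optimum have full measure, so $g=0$ on $\Omega$. $\square$

**Proof of Theorem 1(ii).** We use only that $\Omega$ contains a horizontal segment $I\times\{\varepsilon_1\}$, with $I$ an open interval, on which no type is indifferent. The function $y(u)=y(u,\varepsilon_1)$ is then continuous and nondecreasing on $I$. For $0<t<\varepsilon_1$, put

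$$
\alpha_t(u)=(1-t/\varepsilon_1)\,y(u)+(t/\varepsilon_1)\,u .
$$

By Lemma 1(b), the type $(\alpha_t(u),t)$ chooses $y(u)$. The map $(u,t)\mapsto(\alpha_t(u),t)$ is continuous and injective on $I\times(0,\varepsilon_1)$. It is therefore a homeomorphism onto an open set.

Choose nonzero continuous functions $\phi$ and $b$, compactly supported in $I$ and $(0,\varepsilon_1)$, with $\int b(t)dt=\int tb(t)dt=0$. Define $g(\alpha_t(u),t)=\phi(u)b(t)$, and $g=0$ elsewhere. If the support of $b$ is close enough to $\varepsilon_1$, then $g$ is continuous and compactly supported in $\Omega$. For every bounded Borel function $\chi$,

$$
\int\chi(y(\theta))g(\theta)d\theta=\int b(t)\int_I\chi(y(u))\phi(u)\Big[\Big(1-\frac t{\varepsilon_1}\Big)dy(u)+\frac t{\varepsilon_1}du\Big]dt=0,
$$

because the inner integral is affine in $t$. For small $\sigma>0$, $\tilde f=f+\sigma g$ belongs to $\mathcal F$ and generates the same income distribution as $f$. $\square$

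**Proof of Corollary 1.** (a) The derivative of utility in $y$ has the sign of $s(y)-(y-a)/\varepsilon$. Since $s$ is bounded, $c$ is a schedule, and every optimum solves $y-\varepsilon s(y)=a$.

Suppose a horizontal segment contained no indifferent type. On it, $y(\cdot,\varepsilon)$ would be continuous and injective, with inverse $y\mapsto y-\varepsilon s(y)$. This inverse would be monotone on an interval, so $s$ would have bounded variation there. Hence indifferent types are dense, and Theorem 1(i) applies.

For each rational interval and integer $N$, the functions with variation at most $N$ on that interval form a closed set. It has empty interior, as one sees by adding a small, rapid oscillation. Baire's theorem gives the last claim.

(b) If $y$ is a mass point, two types with the same elasticity choose it. By Lemma 1(a), no type strictly between them is indifferent. The proof of Theorem 1(ii) applies.

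(c) Under a convex budget set, utility is strictly concave in $e^y$, so nobody is indifferent. With $J$ thresholds, call the thresholds and the open intervals between them the $2J+1$ *pieces*. A type has at most one optimum in each piece. By Lemma 1(a), a horizontal line then contains at most $2J$ indifferent types. In both cases the proof of Theorem 1(ii) applies in every open set. $\square$

### A.3 The Staircase - Upper Bounds in Theorem 2 and Corollary 2

From here through A.4, implicit constants do not depend on $n$, $J$, $f$, or the schedule.

*Choices.* Between thresholds, the derivative of utility is $e^{s_0+y}(1-e^{(y-x)/\varepsilon})$. Since $T_J$ is nondecreasing, an optimum is either $x$ or a threshold below $x$.

Let $x=k_j+z$ with $0<z<\eta$. If $G(z,\varepsilon)<\delta$, then $k_j$ is better than $x$. Suppose instead that $G(z,\varepsilon)>\delta$, so that $x$ is better than $k_j$. For $l<j$, a further move from $k_{l+1}$ to $k_l$ saves $e^{s_0+k_l}\delta$ and costs

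$$
e^{s_0+k_l}\int_0^\eta e^u\big(1-e^{(u-x+k_l)/\varepsilon}\big)du\ \ge\ e^{s_0+k_l}G(z,\varepsilon),
$$

because $x-k_l>\eta>z$. So $x$ is the unique optimum. Since $G$ decreases in $\varepsilon$, this proves (4).

The surplus that any agent gives up is at most $\sup T_J=O(\eta)$. Choices therefore converge to $x$ uniformly on $R$, and $c_J\in\mathcal C$ for large $J$.

*The function $\zeta$.* The expression $\eta^{-2}G(\eta\zeta,t)$ extends smoothly to $\eta=0$, where it equals $\zeta^2/(2t)$. By the implicit function theorem, $\zeta(t)\to\sqrt{t/\bar\varepsilon}$ with all derivatives, uniformly on compact subsets of $(0,\infty)$. For large $J$, on a fixed neighborhood of the elasticities in $R$, we thus have $0<\zeta<1$ and $\zeta'\asymp1$. Hence (5) is well defined.

Each $\lambda_r(t)$ is a fixed polynomial evaluated at $(x-k_j)/\eta-\zeta(t)\in(-1,1)$. It is bounded, as is each of its derivatives.

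*Bias.* Put $\tilde A(t)=\sum_r\lambda_r(t)A(x_r(t),t)$, which is Lipschitz. By (4), a change of variables, and integration by parts,

$$
\mathbb E\hat f(a,\varepsilon)=-\frac1{\eta^2}\int K'\Big(\frac{t-\varepsilon}\eta\Big)\tilde A(t)\,dt=\frac1\eta\int K\Big(\frac{t-\varepsilon}\eta\Big)\tilde A'(t)\,dt .
$$

Let $\rho(\cdot,t)$ be $A(\cdot,t)$ minus its Taylor polynomial of degree $m-1$ at $x$. Interpolation reproduces that polynomial, so

$$
\tilde A(t)=A(x,t)+\sum_r\lambda_r(t)\,\rho(x_r(t),t).
$$

Within distance $m\eta$ of $x$, the Hölder condition gives three bounds. The function $\rho$ is $O(\eta^\beta)$. Its Lipschitz constant in $t$ is $O(\eta^\beta)$. Its Lipschitz constant in the first argument is $O(\eta^{\beta-1})$, where we use $\beta\ge1$.

Since $x_r'=O(\eta)$, it follows that $\tilde A'(t)=f(x-ts_0,t)+O(\eta^\beta)$ almost everywhere. The moment conditions on $K$ then give a bias of $O(\eta^\beta)$.

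*Variance.* We have $|\kappa|\lesssim\eta^{-3}$. The support of $\kappa$ has length $O(\eta^2)$ and contains no threshold, and $p\le M\bar\varepsilon$ on it. The variance is therefore $O(n^{-1}\eta^{-4})$.

These bounds are uniform on $R$. The risk is thus $O(J^{-\beta}+J^2n^{-1/2})$ once $J$ exceeds a constant $J_0$. Given $(n,J)$, use $\min\{J,\lceil n^{1/(2\beta+4)}\rceil\}$ notches. If this number is at most $J_0$, the claimed rate is bounded below by a constant, and $c_0$ with $\hat f=0$ suffices. This proves the upper bounds in (i) and (ii).

*Friction errors.* Let $\hat\kappa(\xi)=\int e^{-i\xi y}\kappa(y)dy$ and

$$
\tilde\kappa(y)=\frac1{2\pi}\int e^{i\xi y}\,\frac{\hat\kappa(\xi)}{\varphi(\xi)}\,d\xi .
$$

Then $\mathbb E\tilde\kappa(y+e)=\kappa(y)$ for every $y$, so the sample mean of $\tilde\kappa$ has the same bias as before. The function $\kappa$ is smooth and compactly supported, with $\|\kappa^{(q)}\|_2\lesssim\eta^{-2-2q}$ for each fixed integer $q\ge0$. Plancherel's theorem and Hölder's inequality give $\|\tilde\kappa\|_2\lesssim\eta^{-2-2\gamma}$.

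The observations have a bounded density, so the variance is $O(n^{-1}\eta^{-4-4\gamma})$. Taking $J\asymp n^{1/(2\beta+4+4\gamma)}$ gives the upper bound in Corollary 2. $\square$

### A.4 Limits of Experiments - Lower Bounds in Theorem 2 and Corollary 2

Write $R=[a_-,a_+]\times[\varepsilon_-,\varepsilon_+]$, $\tau=\varepsilon_-/2$, and $\bar s=\max_R(L+|a|)/\varepsilon$. If $c\in\mathcal C$ and $y$ is optimal for a type $(y-\varepsilon s,\varepsilon)\in R$, then $|s|\le\bar s$.

Fix a density $f_0\in\mathcal F(\beta,M/2)$ that is positive on the closure of $\Theta$. A sufficiently dispersed normal density, restricted to $\Theta$ and renormalized, will do.

Call a smooth function $g$ an *$h$-perturbation* if it is supported in $R$, integrates to zero, and has derivatives of each order $q\le m$ bounded by a constant times $h^{\beta-q}$. For bounded $h$, such functions have uniformly bounded Hölder norms. There is therefore a constant $\sigma>0$ such that $f_0\pm\sigma g$ belong to $\mathcal F(\beta,M)$ and are at least $f_0/2$.

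#### Part I: An information bound for every schedule

**Lemma A.1.** *For each $c\in\mathcal C$ there is a measurable set $U$, of measure at most $2(L+\tau\bar s)$, with the following property. To each $u\in U$ correspond numbers $y(u)$, $s(u)\in[-\bar s,\bar s]$, and $t^*(u)\in(2\tau,\infty]$, and an affine function $w_u$ with $w_u(\tau)=1$ and $|w_u'|\le1/\tau$. Define*

$$
Hg(u)=\int_\tau^{t^*(u)}g\big(y(u)-ts(u),t\big)\,w_u(t)\,dt .
$$

*If $f\ge f_0/2$ and $f+g$ are densities, and $g$ is continuous and supported in $R$, then the Kullback–Leibler divergence satisfies*

$$
{\rm KL}\big(P_{f+g}^c\,\|\,P_f^c\big)\lesssim\int_U(Hg)^2\,du .
$$

*If the budget set is convex, then $t^*\equiv\infty$.*

**Proof.** We label each ray by the ability $u$ at which it crosses height $\tau$. Put $y(u)=y(u,\tau)$, $s(u)=(y(u)-u)/\tau$, and $\alpha_t(u)=y(u)-ts(u)$. Then

$$
u=(1-\tau/t)\,y(u)+(\tau/t)\,\alpha_t(u).\tag{A.1}
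$$

For $t\ge\tau$, let $U_t=\{u:y(u)\in S(\alpha_t(u),t)\}$. These sets are jointly Borel in $(u,t)$, and they decrease in $t$ by Lemma 1(b). Let $t^*(u)=\sup\{t:u\in U_t\}$.

Fix $t>\tau$. Give the type $(a,t)$ the label $u=(1-\tau/t)y(a,t)+(\tau/t)a$. By Lemma 1(b), $y(u)=y(a,t)$. Hence $u\in U_t$ and $\alpha_t(u)=a$. If $(a,t)$ is not indifferent, (A.1) shows that its label is the only point of $U_t$ that $\alpha_t$ maps to $a$.

Now let $u<u'$ belong to $U_t$. Since $y(u)\le y(u')$, (A.1) gives $\alpha_t(u')-\alpha_t(u)\le(t/\tau)(u'-u)$. Also $\alpha_t(u')\ge\alpha_t(u)$. Otherwise Lemma 1(a) would give $y(u')\le y(u)$, and (A.1) would give $u'<u$. Thus $\alpha_t$ is nondecreasing and Lipschitz on $U_t$.

The monotone function $y(\cdot)$ is differentiable almost everywhere, and at such points

$$
\alpha_t'(u)=w_u(t):=1+(t/\tau-1)\big(1-y'(u)\big).
$$

This derivative is nonnegative almost everywhere on $U_t$. Considering rational $t$, we find that for almost every $u$, $w_u\ge0$ on $[\tau,t^*(u))$.

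The area formula (Evans and Gariepy, 1992, Section 3.3) states that

$$
\int_E\phi(u)\,|\alpha'(u)|\,du=\int\sum_{u\in E:\,\alpha(u)=a}\phi(u)\,da
$$

for $\alpha$ Lipschitz on a measurable set $E$ and $\phi\ge0$ measurable. Apply it to $\alpha_t$ on $U_t$, and integrate over $t>\tau$. It shows that the labels of the types above height $\tau$ have sub-probability density $Hf$.

Let $U=\{u:|y(u)|\le L,\ |s(u)|\le\bar s,\ t^*(u)>2\tau\}$, less the null sets above. Then $|u|\le L+\tau\bar s$ on $U$. Since $c\in\mathcal C$ and $g$ is supported in $R$, $Hg=0$ almost everywhere outside $U$.

On $U$ we have $w_u(2\tau)\ge0$, so $0\le y'(u)\le2$. This gives $|w_u'|\le1/\tau$, and $w_u(t)\ge2-t/\tau$ on $[\tau,2\tau]$. The corresponding part of the ray lies in a fixed compact set, so $Hf\gtrsim1$ on $U$.

Suppose we reveal the label of each type above height $\tau$, and the type itself otherwise. Income is a function of this information, and $g$ vanishes at heights up to $\tau$. By the data-processing inequality and the chi-square bound, the divergence is at most $\int_U(Hg)^2/Hf$.

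Finally, let the budget set be convex. Then $y$ is optimal for $(y-ts,t)$ if and only if $e^s$ is a supergradient of the budget frontier at $e^y$. This condition does not involve $t$, so $t^*\equiv\infty$. $\square$

Let $\mathbb P_f$ be the law of all the data in an experiment. The chain rule gives

$$
{\rm KL}(\mathbb P_f\|\mathbb P_{\tilde f})=\sum_{i=1}^n\mathbb E_f\,{\rm KL}\big(P_f^{c_i}\|P_{\tilde f}^{c_i}\big).\tag{A.2}
$$

#### Part II: Arbitrary experiments

*Construction.* Let $\phi$ and $\psi$ be the Meyer scaling function and wavelet (Meyer, 1992). They are real Schwartz functions, and each has orthonormal integer translates. Their Fourier transforms are supported in $\{|\xi|\le4\pi/3\}$ and $\{2\pi/3\le|\xi|\le8\pi/3\}$, respectively.

Fix a nondegenerate compact rectangle $R'$ in the interior of $R$, with the same center. Put $\Lambda=2\bar s+1$. For small $h$, let $\theta_j=(a_j,\varepsilon_j)$, $j=1,\dots,N$, be the points of the lattice $\Lambda h\mathbb Z\times h\mathbb Z$ in $R'$. Then $N\asymp h^{-2}$. The functions

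$$
\psi_j(a,\varepsilon)=\phi\Big(\frac{a-a_j}{\Lambda h}\Big)\psi\Big(\frac{\varepsilon-\varepsilon_j}h\Big)
$$

are orthogonal in $L^2(\mathbb R^2)$. Each has squared norm $\Lambda h^2$ and integral zero.

For any affine $w$, the Fourier transform of $w(\varepsilon)\psi_j(a,\varepsilon)$ is supported in $\{|\xi_2|>\bar s|\xi_1|\}$. It therefore vanishes on the line $\xi_2=s\xi_1$ whenever $|s|\le\bar s$. Its restriction to that line is the Fourier transform in $y$ of the integral below, so

$$
\int_{-\infty}^\infty\psi_j(y-ts,t)\,w(t)\,dt=0\qquad\text{for all }y\text{ and all }|s|\le\bar s.\tag{A.3}
$$

Take a smooth cutoff $\chi\ge0$, supported in $R$ and equal to one near $R'$. Put $b_j=\int\chi\psi_j/\int\chi$ and $g_j=h^\beta\chi\cdot(\psi_j-b_j)$. Schwartz decay gives $b_j=O(h^5)$ and

$$
|h^{-\beta}g_j(\theta)-\psi_j(\theta)|\lesssim h^5(1+|\theta|)^{-3}\qquad\text{on }\mathbb R^2.\tag{A.4}
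$$

It also shows that $\sum_j\omega_jg_j$ is an $h$-perturbation, uniformly in $\omega\in\{-1,1\}^N$. Let $f_\omega=f_0+\sigma\sum_j\omega_jg_j$.

By (A.4), the Gram matrix of the functions $h^{-\beta}g_j$ is $\Lambda h^2$ times the identity, plus entries of size $O(h^5)$. Since $Nh^5=o(h^2)$, for small $h$ we have

$$
\int_R(f_\omega-f_{\omega'})^2\gtrsim h^{2\beta+2}\,\#\{j:\omega_j\ne\omega_j'\}.\tag{A.5}
$$

*Information.* Fix $c\in\mathcal C$ and $u\in U$, and write $\theta(t)=(y(u)-ts(u),t)$. We have $|w_u(t)|\lesssim1+|t|$ and $\varepsilon_j\ge2\tau$. By (A.4) and Schwartz decay,

$$
Hg_j(u)=h^\beta\big[B_j+O(h^5)\big],\qquad B_j=\int_{-\infty}^{t^*}\psi_j(\theta(t))\,w_u(t)\,dt .
$$

If $t^*=\infty$, then $B_j=0$ by (A.3). Otherwise, (A.3) lets us compute $|B_j|$ on either half-line starting at $\theta^*=\theta(t^*)$. On the half-line that points away from $\theta_j$,

$$
|\theta(t)-\theta_j|^2\ge|\theta^*-\theta_j|^2+|t-t^*|^2 .
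$$

The integrand is $O\big((1+|\theta(t)-\theta_j|/h)^{-3}\big)$, so $|B_j|\lesssim h(1+|\theta^*-\theta_j|/h)^{-2}$. Summing over the lattice gives

$$
\sum_j\big(Hg_j(u)\big)^2\lesssim h^{2\beta+2},
$$

uniformly in $u$ and $c$.

Let $\omega^j$ be $\omega$ with its $j$th sign reversed. Apply Lemma A.1, and sum (A.2) over $j$ inside the expectation. For every experiment and every $\omega$,

$$
\frac1N\sum_j{\rm KL}\big(\mathbb P_{f_\omega}\|\mathbb P_{f_{\omega^j}}\big)\lesssim nh^{2\beta+4}.
$$

*Testing.* Let $h$ be a small constant times $n^{-1/(2\beta+4)}$, so that the left side is at most $1/2$. By the inequalities of Pinsker and Jensen, the total variation distances ${\rm TV}(\mathbb P_{f_\omega},\mathbb P_{f_{\omega^j}})$ average at most $1/2$.

We finish with Assouad's argument (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $1-{\rm TV}$. If $\omega$ is uniform, any estimator of $\omega$ therefore gets at least $N/4$ signs wrong in expectation.

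Given $\hat f$, let $f_{\hat\omega}$ be the nearest member of the family in $L^2(R)$. Then $\|f_{\hat\omega}-f_\omega\|\le2\|\hat f-f_\omega\|$. By (A.5), the squared risk is at least of order $Nh^{2\beta+2}\asymp n^{-2\beta/(2\beta+4)}$. This proves the lower bound in (ii), and the sampling term in (i).

#### Part III: Convex budget sets

We use the Ehrenpreis cutoffs (Hörmander, 1990, Section 1.4). Take a rectangle strictly between $R'$ and $R$, with the same center $(a_c,\varepsilon_c)$. Convolve its indicator with $q$ radial mollifiers of radius $d/q$, where $d$ is small and fixed. The result $\chi_q$ is supported in $R$, equals one on $R'$, and is even in $\varepsilon-\varepsilon_c$. Placing each derivative on a separate mollifier bounds its derivatives of order $l\le q$ by $(C_0q)^l$, for a constant $C_0\ge1$.

Let $C_1=(1+\bar s)C_0$ and

$$
g=q^{-\beta}\chi_q\sin\big(3C_1q(\varepsilon-\varepsilon_c)\big).
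$$

By symmetry, $g$ integrates to zero. For large $q$ it is a $(1/q)$-perturbation, and $\|g\|_2\gtrsim q^{-\beta}$.

Under a convex budget set, $t^*=\infty$, so integration by parts in $Hg$ produces no boundary terms. Along a ray, the $q$th derivative of $\chi_qw_u$ is $O((C_1q)^q)$. Integrating by parts $q$ times gives $|Hg|\lesssim3^{-q}$. By Lemma A.1 and (A.2),

$$
{\rm KL}(\mathbb P_{f_0+\sigma g}\|\mathbb P_{f_0})\lesssim n9^{-q}.
$$

For $q=\lceil\log n\rceil$ plus a large constant, this divergence is at most $1/2$. The testing argument of Part II, applied to these two densities, bounds the risk below by a constant times $q^{-\beta}$. This proves (iii).

Adding independent noise cannot increase the divergence of any observation. The bound therefore also holds in the setting of Corollary 2.

#### Part IV: Finitely many thresholds

Let $c\in\mathcal C$ be piecewise linear with at most $J$ thresholds. Divide $[a_-,a_+]$ into $4J$ cells of width $h=(a_+-a_-)/(4J)$. Fix $\nu>0$ with $\nu\bar s\le1/4$ and $\nu(a_+-a_-)\le\varepsilon_+-\varepsilon_-$. Consider the heights $\varepsilon_l=\varepsilon_-+l\nu h$, for $l=1,\dots,4J$.

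At each height, the piece containing $y(a,\varepsilon_l)$ is monotone in $a$, so it changes at most $2J$ times. It is therefore constant on the interiors of at least $2J$ cells. Take such a cell, with center $a^\circ$. Consider the types with $\varepsilon_l-\nu h<\varepsilon<\varepsilon_l$.

- Suppose the piece is an interval with log net-of-tax rate $s$. Then $|s|\le\bar s$. By Lemma 1(b), each type with $|a+(\varepsilon-\varepsilon_l)s-a^\circ|<h/2$ chooses $a+\varepsilon s$.
- Suppose the piece is a threshold. The rays through $(a^\circ\pm2h/5,\varepsilon_l)$ move horizontally by at most $h/4$ over these heights. By Lemma 1(a) and (b), each type with $|a-a^\circ|\le h/8$ chooses that threshold. In this case set $s=0$.

Choose nonzero smooth functions $\phi_1$ and $\phi_2$, compactly supported in $(-1/8,1/8)$ and $(0,1)$, with $\int\phi_2=0$. Attach to the cell the bump

$$
h^\beta\,\phi_1\Big(\frac{a+(\varepsilon-\varepsilon_l)s-a^\circ}h\Big)\,\phi_2\Big(\frac{\varepsilon_l-\varepsilon}{\nu h}\Big).
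$$

On its support, income is a function of $a+\varepsilon s$. The bump integrates to zero along each line on which $a+\varepsilon s$ is constant. It therefore leaves the income distribution unchanged.

There are at least $8J^2$ bumps, and their supports are disjoint and lie in $R$. Their sum $g$ is an $h$-perturbation with $\|g\|_2\gtrsim J^{-\beta}$. The densities $f_0\pm\sigma g$ generate the same data, so every estimator has risk at least $\sigma\|g\|_2$. Together with Part II, this proves the lower bound in (i). $\square$

### A.5 General Preferences - Proof of Theorem 3

In Steps 1 and 2 we fix one agent, and constants may depend on that agent.

*Step 1: localization.* We have $W(y,T_J(y))\le W(y,0)$ for all $y$, and $W(x,T_J(x))\to W(x,0)$. The objective is upper semicontinuous near $x$. By Assumption 1(i), an optimum exists for large $J$, and $y_J\to x$. For any $J$ at which none exists, define $y_J$ arbitrarily. Since $x$ has a density, $\mathbb I\{y_J\in I\}\to\mathbb I\{x\in I\}$ almost surely. We may thus condition on $x\in I$ instead.

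By the implicit function theorem, $W(\cdot,T)$ has a unique critical point $X(T)$ near $x$, and $X$ is continuously differentiable. Put $T^\circ=T_J(x)$ and $x^\circ=X(T^\circ)$. The ratio $T^\circ/\eta$ is a convergent Riemann sum. Hence

$$
x^\circ=x+\mu\eta+o(\eta),
$$

where $\mu$ depends on the agent but not on $J$.

We also have $|T_J(y)-T^\circ|\lesssim\eta(|y-x^\circ|+\eta)$. Comparing $y_J$ with $x^\circ$, and using $W_{yy}<0$, gives $(y_J-x^\circ)^2\lesssim\eta(|y_J-x^\circ|+\eta)$. Thus $y_J=x^\circ+O(\eta)$. If $y_J$ is not a threshold, the first-order condition gives the sharper statement

$$
y_J=X(T_J(y_J))=x^\circ+O(\eta^2).\tag{A.6}
$$

*Step 2: the limit problem.* Let $V_J$ be the fractional part of $(x-\underline k)/\eta+\mu$. Take any subsequence along which $V_J\to z_0\in(0,1)$, with $\bar\varepsilon z_0^2\ne\varepsilon$. Let $k$ be the largest threshold below $x^\circ$, so that $(x^\circ-k)/\eta\to z_0$.

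For $y=k+\eta z$, Taylor's theorem gives, uniformly over bounded $z$,

$$
W(y,T_J(y))=C_J-\tfrac12|W_T(x,0)|\,e^{s_0+x}\eta^2\,\big[Q(z)+o(1)\big],\qquad Q(z)=\frac{(z-z_0)^2}\varepsilon+\frac{\lceil z\rceil}{\bar\varepsilon},
$$

where $C_J$ does not depend on $z$. The function $Q$ is lower semicontinuous. Every limit point of the bounded sequence $(y_J-k)/\eta$ therefore minimizes $Q$. A minimizer is either $z_0$, where $Q=1/\bar\varepsilon$, or an integer $-l\le0$.

If $\varepsilon<\bar\varepsilon z_0^2$, then $Q(-l)\ge(l+1)z_0^2/\varepsilon-l/\bar\varepsilon>1/\bar\varepsilon$. Hence $z_J\to z_0$.

If $\varepsilon>\bar\varepsilon z_0^2$, then $Q(0)<Q(z_0)$, so all limit points are integers. By (A.6), $y_J$ is eventually a threshold, and $z_J=0$.

In both cases $z_J\to\Gamma(z_0,\varepsilon)$ along the subsequence, where $\Gamma(z,\varepsilon)=z\,\mathbb I\{\varepsilon<\bar\varepsilon z^2\}$.

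*Step 3: aggregation.* All probabilities are now conditional on $x\in I$. For any integer $q\ne0$ and bounded continuous $\phi$,

$$
\mathbb E\big[e^{2\pi iqV_J}\phi(\varepsilon)\big]=\mathbb E\Big[e^{2\pi iq(x-\underline k)/\eta}\;\mathbb E\big[e^{2\pi iq\mu}\phi(\varepsilon)\mid x\big]\Big]\to0
$$

by the Riemann–Lebesgue lemma, because $x$ has a density. Thus $(V_J,\varepsilon)$ converges in law to $(V,\varepsilon)$, with $V$ uniform on $(0,1)$ and independent of $\varepsilon$.

For $\rho>0$, let $E_J$ be the event that $V_J$ is within $\rho$ of $\{0,1,\sqrt{\varepsilon/\bar\varepsilon}\}$. Then $\limsup\mathbb P(E_J)\le4\rho$. By Step 2 and compactness, $|z_J-\Gamma(V_J,\varepsilon)|\,\mathbb I\{E_J^c\}\to0$ for every agent. Since $\rho$ is arbitrary, $z_J-\Gamma(V_J,\varepsilon)\to0$ in probability.

The function $\Gamma$ is almost surely continuous at $(V,\varepsilon)$, so $z_J$ converges in law to $\Gamma(V,\varepsilon)$. This is the stated limit. The formula for the mean follows because $z_J$ is bounded and

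$$
\mathbb E[\Gamma(V,\varepsilon)\mid\varepsilon]=\tfrac12\big(1-\min\{\varepsilon/\bar\varepsilon,1\}\big).\qquad\square
$$
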